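\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title[Fully trained mixtures of quantum neural networks]{On an extreme value limit theorem for fully trained mixtures of quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
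We ask whether the prediction of a fully trained Mixture of Experts (MoE), whose experts are quantum neural networks, settles down when the number $N$ of experts grows. We show that it need not, even if the mean-field flow converges to a global minimizer of the loss. We construct networks with five training examples whose final prediction at a test input follows, up to a prescribed error, any given periodic profile in $\log N$. For these networks we prove the limit theorem that replaces the Central Limit Theorem: the fluctuations are of order one, and they are an explicit function of the extreme values of one initial angle. As a consequence, no large deviation principle with a unique zero holds at the end of training, and a single expert can steer the prediction of the whole mixture.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A quantum neural network assigns to an input $x$ the expectation $f(\theta,x)$ of an observable, measured after a circuit with tunable angles $\theta\in\T^d$. Its training can be described rigorously in two asymptotic regimes. When the number of qubits diverges, the training is lazy and the output becomes a Gaussian process \cite{GD}. Alternatively, one keeps the circuit fixed and averages many copies of it,
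\begin{equation}
F_N(\Theta,x)\coloneqq\frac1N\sum_{i=1}^Nf(\theta^i,x),\qquad\Theta=(\theta^1,\dots,\theta^N).
\end{equation}
The angles of this Mixture of Experts (MoE) are initialized uniformly and follow the gradient flow of a quadratic loss $\cL$.

Reference \cite{MPD} proves that the empirical measure of the experts converges to the solution $\mu_t$ of a continuity equation. Reference \cite{MH} studies the deviations from this limit through a Central Limit Theorem (CLT) and Sanov's principle. Both works concern bounded time intervals, and both leave the end of training open. Here the end of training has an exact meaning: the loss is analytic on a compact torus, so every finite mixture converges to a point $\Theta^N_\infty$. This leads to the question of the present paper.

\begin{quote}
Suppose that $\mu_t$ converges to a measure which fits the data exactly. How can the fully trained prediction $F_N(\Theta^N_\infty,x)$ depend on $N$, and which part of the random initialization does it remember?
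\end{quote}

The closest results concern classical networks. The global convergence theorem of \cite{CB} is a statement on the value of the loss. Reference \cite{CRBV} bounds the Gaussian fluctuations at large times, letting $N\to\infty$ first. Reference \cite{GB} proves a mean-field approximation which is uniform in time, in the $L^2$ norm of the data distribution, when the square root of the mean-field loss is integrable in time. It asks what happens for other observables and for slower decay. Reference \cite{Width} shows that, for losses of order $t^{-c}$ with $0<c<2$, identical mean-field predictions can come with very different width requirements. In the opposite direction, \cite{PP} constructs a nonlocal gradient flow whose finite systems converge, while the infinite system does not for specially arranged initial data. To our knowledge, no limit theorem for the fully trained model is known in a case where it stays away from a convergent mean-field limit.

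\subsection{Our results}
We show that the dependence on $N$ can be an essentially arbitrary periodic function of $\log N$, unrelated to the mean-field prediction. The informal statement is the following (see Theorem~\ref{thm:main} for the formal one).

\begin{thm}
There is a quantum neural network, with five training examples and a test input $x_*$, such that $\mu_t$ converges to a measure of zero loss, while
\begin{equation}
F_N(\Theta^N_\infty,x_*)=\Psi\Big(\log N+\tfrac15\log\Xi_N\Big)+o(1)\qquad\text{in probability.}
\end{equation}
The function $\Psi$ is periodic, and its profile can be prescribed up to any error. The variable $\Xi_N$ is determined by the extreme values of one initial angle, and it converges in law to an explicit functional of a Poisson process.
\end{thm}

For instance, the infinite mixture may predict nearly $-1$ while all large finite mixtures predict nearly $+1$ with high probability. Or the finite mixtures may alternate between these two answers forever as experts are added. In both cases their training loss tends to zero.

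The mechanism is as follows. Near a degenerate critical point, a polynomially small fraction of the experts is still waiting to escape at time $t$. These experts sustain the residuals, and the residuals act on all the others. One such population makes the direction of the residual rotate in $\log t$. Two further populations act as timers. While the first lasts, it holds a pair of angles of every expert at a fixed value. While only the second lasts, it makes this pair follow the rotation. In the mean-field limit neither timer ever runs out. With $N$ experts they run out at times of order $N^3$ and $N^5$, and the pair then keeps forever the phase that it had at the second time.

The idea that a small mass leaving an unstable state can drive a motion of order one appears in \cite{PP}. To produce the rotation we realize a dense set of vector fields, a strategy known from parabolic equations \cite{Pol}, using a standard density argument for ridge functions \cite{Pin}.

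Section~\ref{sec:prelim} fixes the notation and recalls the results that we use. Section~\ref{sec:main} states the theorem and its consequences, and Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:concl} discusses the limitations of the result and some open questions.

\section{Preliminaries and notation}\label{sec:prelim}
\subsection{Quantum neural networks}
We use $d$ registers of $K$ qubits and one output qubit, so that $m=Kd+1$. Let $\mathcal G_k$ be the sum of the Pauli operators $Y$ on the $k$-th register, and let $\mathcal O$ be the Pauli operator $Z$ on the output qubit. For unitaries $V(x)$ indexed by a finite set of inputs, we set
\begin{equation}\label{model}
f(\theta,x)\coloneqq\langle0^m|U^\dagger(\theta,x)\,\mathcal O\,U(\theta,x)|0^m\rangle,\qquad
U(\theta,x)\coloneqq V(x)\prod_{k=1}^de^{-i\theta_k\mathcal G_k/2}.
\end{equation}
The torus has period $2\pi$, and angles are represented in $(-\pi,\pi]$.

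\begin{rem}\label{rem:norm}
This is the model of \cite{MH,MPD}, except that there the generators have norm at most one, while ours have norm $K$. Dividing them by $K$ restores that bound and changes the period to $2\pi K$. We do not claim our result with norm one and period $2\pi$ simultaneously.
\end{rem}

\begin{lem}\label{lem:circuit}
Let $p_k=\sin^2(\theta_k/2)$. For any coefficients $o_x:\{0,\dots,K\}^d\to[-1,1]$ there is $V(x)$ such that
\[
f(\theta,x)=\sum_jo_x(j)\prod_{k=1}^d\binom K{j_k}p_k^{j_k}(1-p_k)^{K-j_k}.
\]
In particular, every polynomial of degree at most $K$ in each $p_k$ is a model function after multiplication by a small constant.
\end{lem}
\begin{proof}
Before $V(x)$ acts, the Hamming weights $j_k$ of the registers are independent binomial variables with parameters $K$ and $p_k$. Let $V(x)$ rotate the output qubit by the angle $\arccos o_x(j)$, controlled on these weights. The last claim holds because the Bernstein polynomials form a basis.
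\end{proof}

\subsection{Gradient flow and the end of training}
Given examples $(x^{(j)},y^{(j)})$, $j=1,\dots,n$, the training is
\begin{equation}\label{flow}
\frac{\de\Theta^N_t}{\de t}=-N\nabla\cL(\Theta^N_t),\qquad
\cL(\Theta)\coloneqq\frac12\sum_{j=1}^n\big(F_N(\Theta,x^{(j)})-y^{(j)}\big)^2.
\end{equation}
The initial experts are independent with the uniform law $\mu_0$. The mean-field limit $\mu_t$ is the law of
\begin{equation}\label{mf}
\dot\theta_t=-\sum_{j=1}^n\big(f_t(x^{(j)})-y^{(j)}\big)\nabla f(\theta_t,x^{(j)}),\qquad f_t(x)\coloneqq\int f(\theta,x)\,\mu_t(\de\theta),
\end{equation}
with $\theta_0\sim\mu_0$. We use two known facts.
\begin{itemize}
\item A bounded gradient trajectory of a real analytic function converges (\L ojasiewicz's theorem, see \cite{AMA}). The same holds on a torus, so $\Theta^N_\infty\coloneqq\lim_{t\to\infty}\Theta^N_t$ always exists.
\item For smooth experts, $d>4$ and fixed $T$, the expected squared $2$-Wasserstein distance between the empirical measure $\mu_{\Theta^N_t}$ and $\mu_t$ tends to zero, uniformly in $t\le T$ \cite[Theorem 3.2]{MPD}. We refer to this as propagation of chaos.
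\end{itemize}

\subsection{Order statistics}\label{sub:order}
Let $E_1<E_2<\cdots$ be the points of a Poisson process of unit rate on $(0,\infty)$. The order statistics $U_{(1)}<\dots<U_{(N)}$ of $N$ independent uniform variables on $[0,1]$ have the law of $(E_j/E_{N+1})_{j\le N}$. Since $E_j/j\to1$ almost surely, the event
\begin{equation}\label{order}
Q^{-1}j/N\le U_{(j)}\le Qj/N\qquad\text{for all }j\le N
\end{equation}
has probability tending to one as $Q\to\infty$, uniformly in $N$. For the same reason,
\begin{equation}\label{Xi}
\Xi_N\coloneqq\sum_{j=1}^{N-1}\frac{(NU_{(j)})^{-4}-(NU_{(j+1)})^{-4}}j\ \longrightarrow\ \Xi\coloneqq\sum_{j\ge1}\frac{E_j^{-4}-E_{j+1}^{-4}}j\qquad\text{in law.}
\end{equation}
Given $E_2,E_3,\dots$, the point $E_1$ is uniform on $(0,E_2)$, so the conditional support of $\Xi$ contains $[E_2^{-4},\infty)$. Hence the support of $\log\Xi$ is $\R$.

\subsection{Limit cycles}\label{sub:phase}
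Let $\zeta$ be an attracting hyperbolic periodic orbit, of minimal period $P_0$, of a smooth vector field $Z$. On its basin there is a smooth \emph{asymptotic phase} $\Phi$, with values in $\R/P_0\mathbb Z$, such that $\Phi(\zeta(s))=s$ and $Z\cdot\nabla\Phi=1$ \cite{Guc}.

\section{Limit theorems for fully trained mixtures}\label{sec:main}
On the training inputs nothing surprising can happen. If the mean-field loss tends to zero, then propagation of chaos and the monotonicity of the loss force $F_N(\Theta^N_\infty,x^{(j)})\to y^{(j)}$ in probability. The question therefore concerns the other inputs.

\subsection{Our main results}
Let $\Xi_N$ be given by \eqref{Xi} for the sample $|\theta^i_{0,1}|/\pi$, $i=1,\dots,N$, where $\theta^i_{0,1}$ is the first angle of the $i$-th expert at initialization.

\begin{thm}\label{thm:main}
Let $\psi:\R\to[-1,1]$ be continuous and $1$-periodic, let $c_\infty\in[-1,1]$, and let $\eta>0$. There exist a network \eqref{model}, five training examples, a test input $x_*$, a number $P>1/\eta$, and a continuous $P$-periodic function $\Psi$ with
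\[
\sup_{y\in\R}|\Psi(y)-\psi(y/P)|\le\eta,
\]
such that the following assertions hold.
\begin{itemize}
\item[a.] As $t\to\infty$, $\mu_t$ converges weakly to the uniform measure on four points, each of which fits all the examples exactly. The mean-field loss is of order $t^{-2/15}$, and $|\lim_tf_t(x_*)-c_\infty|\le\eta$.
\item[b.] As $N\to\infty$, we have $\cL(\Theta^N_\infty)\le CN^{-2/3}$ with probability tending to one, and
\begin{equation}\label{limit}
F_N(\Theta^N_\infty,x_*)-\Psi\Big(\log N+\tfrac15\log\Xi_N\Big)\longrightarrow0\qquad\text{in probability.}
\end{equation}
\end{itemize}
\end{thm}

The network does not depend on $N$. We now spell out what becomes of the law of large numbers, the CLT and Sanov's principle.

\begin{cor}\label{cor:main}
Write $F^*_N\coloneqq F_N(\Theta^N_\infty,x_*)$.
\begin{itemize}
\item[1.] If $\log N\to y$ modulo $P$ along a subsequence, then $F^*_N\to\Psi(y+\frac15\log\Xi)$ in law along it. Given $\psi$ and $\eta'>0$, for $\eta$ small enough we have
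\[
\liminf_{N\to\infty}\PP\big(|F^*_N-\psi(P^{-1}\log N)|\le\eta'\big)\ge1-\eta'.
\]
In particular, $F_N^*$ has no limit in law if $\psi$ is not constant and $\eta$ is small.
\item[2.] If $\Psi$ is not constant, no deterministic centering makes $F^*_N$ tend to zero in probability. If $\mu_{\Theta^N_\infty}$ satisfies a large deviation principle, at any speed, then for each $y\in\Psi(\R)$ its rate functional has a zero $\mu$ with $\int f(\theta,x_*)\mu(\de\theta)=y$.
\item[3.] Let $y\in\Psi(\R)$ and $\eta'>0$. With probability tending to one, there is a change of one initial angle of one expert, of size at most $\pi U_{(1)}$ and thus of order $1/N$, after which the fully trained prediction is within $\eta'$ of $y$.
\end{itemize}
\end{cor}

\section{Proofs}\label{sec:proofs}
The construction has three small parameters $\eps,\vartheta,\delta$, chosen in this order. The symbol $C_0$ denotes absolute constants. The constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the network, but not on $N$, on $t$ or on the expert.

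\subsection{Construction of the network}
We identify $\R^2$ with $\mathbb C$, and we set $z_0\coloneqq1/2$ and $\cA\coloneqq\{2/5\le|z|\le3/5\}$.

\begin{lem}\label{lem:field}
For every $\eps\in(0,1/20)$ there are $c_l>0$ and $\alpha_l,v_l\in\R^2$, $l=1,\dots,B$, with $|\alpha_l|\le1/2$, such that the functions
\[
h(z)\coloneqq\sum_lc_l(1+\alpha_l\cdot z)^{-1/14},\qquad
Z(z)\coloneqq\frac1{h(z)}\sum_lc_l(1+\alpha_l\cdot z)^{-1/14}v_l-z
\]
have the following properties.
\begin{itemize}
\item[(i)] On $\cA$ we have $1/2\le h\le2$ and $|Z|\le\eps$. At the points of $\cA$ with $||z|-\frac12|\ge\frac1{20}$, the product $Z(z)\cdot z$ has the sign of $\frac12-|z|$.
\item[(ii)] All of $\cA$ is attracted by a hyperbolic periodic orbit $\zeta$ of $Z$, of period $P_0\ge1/\eps$, with $|\zeta(s)-\frac12e^{2\pi is/P_0}|\le\eps$.
\end{itemize}
\end{lem}
\begin{proof}
Let $X(z)=iz+(\frac14-|z|^2)z$. Its return map to the segment $[2/5,3/5]$ is a contraction into the interior, with fixed point $1/2$ and return time $2\pi$. Hence every smooth field close enough to $\eps X$ in $C^1$ has the properties required of $Z$.

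The span of the functions $(1+\alpha\cdot z)^{-1/14}$, $|\alpha|\le1/2$, is dense in $C^1$ of the closed unit disc. Indeed, its closure contains their derivatives in $\alpha$ at $\alpha=0$, which are nonzero multiples of all the monomials. So we can approximate $z+\eps X(z)$ by $\sum_{l<B}(1+\alpha_l\cdot z)^{-1/14}\tilde v_l$. Take $c_l=c'$ and $v_l=\tilde v_l/c'$ for $l<B$, and $c_B=1$, $\alpha_B=v_B=0$. As $c'\to0$ we have $h\to1$ in $C^1$, and the claim follows.
\end{proof}

For $a\in\R$ and $z\in\R^2$, let $[a,z]$ be the vector $r\in\R^3$ with
\[
r_1+r_2+r_3=a,\qquad M(r_1-r_3,\,r_2-r_3)=z.
\]
We fix $M$ so large that the entries of $[1,z_0]$ and of all the $[1,v_l]$ lie in $[1/4,1/2]$. For $q\in[-1,1]^2$, define vectors $A_l,g_1(q),g_2(q)\in\R^3$ by requiring, for all $\xi\in\R^2$,
\[
A_l\cdot[1,\xi]=1+\alpha_l\cdot\xi,\qquad
g_1(q)\cdot[1,\xi]=1+\tfrac12|q|^2,\qquad
g_2(q)\cdot[1,\xi]=1+2M+\tfrac12|q|^2-q\cdot\xi.
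\]
If $[1,\xi]$ has nonnegative entries, then $|\xi_1|,|\xi_2|\le M$. Hence all the entries of $g_1$ and $g_2$ are at least one. Next, set
\begin{equation}\label{Pi}
\begin{aligned}
\Pi_l(p)&\coloneqq(1-p^9)\,c_l[1,v_l]-\tfrac\chi8\,p^8(1-p)A_l,\\
W_l(p)&\coloneqq-p^{-7}\Pi_l'(p)=\chi(1-p)A_l+p\big(9c_l[1,v_l]-\tfrac\chi8A_l\big).
\end{aligned}
\end{equation}
We fix $\chi>0$ so small that, for $p\in[0,1]$, the entries of $\Pi_l(p)$ are nonnegative, and $W_l(p)\cdot[1,\xi]\ge c$ whenever $[1,\xi]$ has nonnegative entries and $|\xi|\le1$.

Each expert has $d=B+7$ angles. Two of them enter through their cosines $q=(q_1,q_2)$. The others enter through $\sin^2(\theta/2)$, and we call these variables $p_0,p_1,\dots,p_B,u_1,u_2,w_1,w_2$. The first angle is that of $u_2$. Set
\[
(a_1,b_1)\coloneqq(3,5),\qquad(a_2,b_2)\coloneqq(5,6).
\]
The five labels are zero, and the model functions on the five training inputs are
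\begin{equation}\label{D}
\begin{aligned}
(D_1,D_2,D_3)&\coloneqq(1-p_0^7)[1,z_0]+\vartheta\sum_{l=1}^B\Pi_l(p_l)+\delta\sum_{k=1}^2w_k^{b_k}g_k(q),\\
D_{3+k}&\coloneqq1-u_k^{k+1}-\delta w_k^{a_k},\qquad k=1,2.
\end{aligned}
\end{equation}
Lemma~\ref{lem:circuit} realizes them for any $K\ge9$, up to a common factor. This factor only rescales time, so we omit it. The variables $p_1,\dots,p_B$ generate the rotation and $p_0$ starts it. The $u_k$ are the timers, and $w_k$ couples the $k$-th timer to $q$.

We treat \eqref{flow} and \eqref{mf} together. Let $\nu$ be either $\mu_{\Theta^N_0}$ or $\mu_0$, and let $\av\cdot$ denote the average over the experts, labeled by their initial data. Define $\sigma,\rho,s,\tau_k\in\R$ and $\xi,z\in\R^2$ by
\[
r\coloneqq\av{(D_1,D_2,D_3)}=\sigma[1,\xi],\qquad
R\coloneqq\int_0^tr=\rho[1,z],\qquad s\coloneqq\log\rho,\qquad
\tau_k\coloneqq\int_0^t\av{D_{3+k}},
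\]
with $z(0)=\xi(0)$. The entries of $r$ are nonnegative at all times. We have $\dot\rho=\sigma>0$ and $\de z/\de s=\xi-z$.

A gradient flow $\dot\theta=-\partial_\theta\mathcal E$ reads $\dot p=-p(1-p)\partial_p\mathcal E$ for $p=\sin^2(\theta/2)$, and $\dot q=-(1-q^2)\partial_q\mathcal E$ for $q=\cos\theta$. It is convenient to use the decreasing bijections
\[
\Lambda_k:(0,1)\to\R,\qquad\Lambda_k(p)\coloneqq\int_p^{1/2}\frac{\de y}{y^{k+1}(1-y)}.
\]
They satisfy $\Lambda_k(p)=\log(1-p)+O(1)$ on $[1/2,1)$. As $p\to0$ we have $\Lambda_k(p)\sim p^{-k}/k$, with relative error $O(p)$ if $k\ge2$. The equations of an expert are
\begin{align}
&\tfrac{\de}{\de t}\Lambda_6(p_0)=-7[1,z_0]\cdot r,\qquad
\tfrac{\de}{\de t}\Lambda_7(p_l)=-\vartheta W_l(p_l)\cdot r,\qquad
\tfrac{\de}{\de t}\Lambda_k(u_k)=-(k+1)\dot\tau_k,\label{eq:p}\\
&\dot w_k=\delta(1-w_k)\big(a_k\dot\tau_kw_k^{a_k}-b_kG_kw_k^{b_k}\big),\qquad G_k\coloneqq g_k(q)\cdot r\in[\sigma,C\sigma],\label{eq:w}\\
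&\dot q_j=(1-q_j^2)\big(\lambda_2(\xi_j-q_j)-\lambda_1q_j\big),\qquad\lambda_k\coloneqq\delta\sigma w_k^{b_k}.\label{eq:q}
\end{align}

The timers can be integrated. Let $\beta_k\coloneqq\Lambda_k(u_k(0))/(k+1)$ be the \emph{threshold} of an expert. By \eqref{eq:p}, $1-u_k^{k+1}=\phi_k(\tau_k-\beta_k)$ for a fixed function $\phi_k$, which decreases from $1$ to $0$ and satisfies $\phi_k(0)\ge3/4$ and $\phi_k(y)\le C_0e^{-y}$. Therefore
\begin{equation}\label{eq:tau}
\dot\tau_k=m_k(\tau_k)-\delta\av{w_k^{a_k}},\qquad m_k(\tau)\coloneqq\av{\phi_k(\tau-\beta_k)}.
\end{equation}
The function $m_k$ is positive and decreasing, and for $\tau\ge0$
\begin{equation}\label{mbound}
\tfrac34\,\nu(\beta_k\ge\tau)\le m_k(\tau)\le\nu(\beta_k\ge\tau/2)+C_0e^{-\tau/2}.
\end{equation}

\subsection{A priori estimates}
Since $\mu_0(p\le y)=\frac2\pi\arcsin\sqrt y$, we have, for $x\ge0$ and for large $x$ respectively,
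\begin{equation}\label{tail}
\mu_0(\Lambda_k(p)\ge x)\asymp(1+x)^{-1/(2k)},\qquad
\mu_0(\Lambda_7(p)\ge x)=\tfrac2\pi(7x)^{-1/14}\big(1+O(x^{-1/7})\big).
\end{equation}
Set $\Delta\coloneqq N^{-0.49}$ and $t_N\coloneqq N^{11/2}$. We call $\nu$ \emph{admissible} if almost no expert has an angle equal to $0$ or $\pi$, and
\begin{itemize}
\item the distribution functions of $p_0,\dots,p_B$ under $\nu$ are within $\Delta$ of those under $\mu_0$;
\item the means of $u_k^{-0.49}$ and $|\log(1-w_k)|$ under $\nu$ are at most twice their finite means under $\mu_0$.
\end{itemize}
The empirical measure is admissible with probability tending to one, by the law of large numbers and the inequality of \cite{DKW}, which bounds the probability of a deviation $\Delta$ of an empirical distribution function by $C_0e^{-2N\Delta^2}$. We regard $\mu_0$ as admissible, with $N=t_N=\infty$ and $\Delta=0$. From now on $\nu$ is admissible and $N$ is large. Since $\rho\le Ct$,
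\begin{equation}\label{Delta}
\Delta\le CN^{-0.03}(1+\rho)^{-1/12}\qquad\text{for }t\le t_N.
\end{equation}

The next lemma shows that $A_l$ governs the speed at which experts leave $p_l=0$, while the unrelated vector $[1,v_l]$ governs their contribution to the residual. This is what allows a gradient flow to rotate.

\begin{lem}\label{lem:escape}
Suppose that $|\xi|\le1$ on $[0,t]$ and that $y\coloneqq\vartheta\rho(t)$ is large. Then, with constants independent of $\vartheta$ and $\delta$,
\[
\av{\Pi_l(p_l(t))}=\tfrac2\pi\big(7\chi y(1+\alpha_l\cdot z)\big)^{-1/14}c_l[1,v_l]+O\big(y^{-1/14-1/8}+\Delta\big).
\]
\end{lem}
\begin{proof}
Write $p=p_l$ and $x(t')=\vartheta\chi A_l\cdot R(t')$. Then $\dot x\asymp\vartheta\sigma$ and $x(t)=\chi y(1+\alpha_l\cdot z)$. By \eqref{eq:p}, $p$ increases and $\frac{\de}{\de t}\Lambda_7(p)\le-c\vartheta\sigma$.

Consider an expert with $p(0)\le1/2$, and let $t'$ be the last time in $[0,t]$ at which $p\le1/2$. Splitting according to whether $p\le y^{-1/8}$, we get
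\[
\vartheta\int_0^{t'}p\,\sigma\le y^{7/8}+C\Lambda_7(y^{-1/8})\le Cy^{7/8}.
\]
Since $W_l(p)=\chi A_l+O(p)$, it follows that
\[
|\Lambda_7(p(t'))-\Lambda_7(p(0))+x(t')|\le C_1y^{7/8}.
\]
Set $x_\pm=x(t)\pm(C_1+1)y^{7/8}$. If $\Lambda_7(p(0))\ge x_+$, then $\Lambda_7(p(t'))\ge y^{7/8}$. Thus $t'=t$ and $p(t)\le Cy^{-1/8}$, so that $\Pi_l(p(t))=c_l[1,v_l]+O(1/y)$.

If $\Lambda_7(p(0))\le x_-$, then $x(t)-x(t')\ge y^{7/8}$, because $\Lambda_7(p(t'))\ge0$. Thus $p(t')=1/2$ and $\Lambda_7(p(t))\le-cy^{7/8}$, so that $\Pi_l(p(t))=O(e^{-cy^{7/8}})$. The last bound also holds when $p(0)>1/2$.

Finally, \eqref{tail} gives $\nu(\Lambda_7(p)\ge x_\pm)=\frac2\pi(7x(t))^{-1/14}(1+O(y^{-1/8}))+O(\Delta)$ for both signs. This evaluates the mass of the first group and bounds the mass of the experts between $x_-$ and $x_+$.
\end{proof}

Set $\kappa\coloneqq\frac2\pi(7\chi)^{-1/14}\vartheta^{13/14}$ and $s_0\coloneqq2\log(1/\vartheta)$. Set also $\gamma_k\coloneqq\frac1{15}+\frac{b_k-a_k}8$, that is, $\gamma_1=\frac{19}{60}$ and $\gamma_2=\frac{23}{120}$.

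\begin{prop}\label{prop:apriori}
For every small enough $\eps$ one can choose $\vartheta$ and $\delta$ such that, for $0<t\le t_N$ and $k=1,2$,
\begin{gather}
z\in\cA,\qquad|\xi|\le\tfrac45,\qquad\delta\av{w_k^3}\le\delta^{1/3}(1+t)^{-3/8},\label{boot}\\
\sigma\asymp(1+t)^{-1/15},\qquad|\dot\tau_k|\le C(1+t)^{-\gamma_k},\label{sizes}\\
w_k(t)\le Ct^{-1/8}+C\left(\frac{1+|\log(1-w_k(0))|}{\delta t^{14/15}}\right)^{1/5}.\label{wup}
\end{gather}
Moreover, for $s\ge s_0$,
\begin{equation}\label{ode}
\frac{\de z}{\de s}=\xi-z=Z(z)+O(e^{-s/84}),\qquad\sigma=\kappa e^{-s/14}h(z)\big(1+O(e^{-s/84})\big).
\end{equation}
\end{prop}
\begin{proof}
For small $\vartheta$ and $\delta$, \eqref{boot} holds strictly at $t=0$. We assume it on an interval starting at zero, deduce the other estimates there, and recover \eqref{boot} with strict inequalities. The claim then follows by continuity.

\emph{Step 1: the direction of the residual.} In this step $C$ does not depend on $\vartheta$ or $\delta$. Let $H=\av{1-p_0^7}$. By \eqref{eq:p}, $\Lambda_6(p_0)$ has decreased by the same amount $x\in[7\rho/4,7\rho/2]$ for all the experts. Those with $\Lambda_6(p_0(0))\ge x$ have $p_0\le1/2$, and those with $\Lambda_6(p_0(0))\le x/2$ have $1-p_0\le C_0e^{-x/2}$. Thus \eqref{tail} and \eqref{Delta} give
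\begin{equation}\label{H}
C_0^{-1}(1+\rho)^{-1/12}\le H\le C_0(1+\rho)^{-1/12}.
\end{equation}
Take $\delta\le\vartheta$. For $s\le s_0$ we have $H\ge\vartheta^{1/6}/C_0$ and $r=H[1,z_0]+O(\vartheta)$. Hence $\xi$, and its weighted average $z$, are within $C\vartheta^{5/6}$ of $z_0$.

For $s\ge s_0$ we apply Lemma~\ref{lem:escape}. The last sum in the first line of \eqref{D} has mean at most $C\delta^{1/3}\rho^{-1/12}$, by \eqref{boot} and $\rho\le Ct$. Using \eqref{Delta} and $\frac1{12}-\frac1{14}=\frac1{84}$, we obtain
\begin{equation}\label{rexp}
\begin{aligned}
r&=H[1,z_0]+\kappa\rho^{-1/14}h(z)\big([1,z+Z(z)]+e_0\big),\\
|e_0|&\le C(\vartheta\rho)^{-1/8}+C\kappa^{-1}(\delta^{1/3}+N^{-0.03})\rho^{-1/84}\le C\vartheta^{1/8}e^{-(s-s_0)/84}.
\end{aligned}
\end{equation}
The last inequality holds if $\delta$ is small and $N$ is large, depending on $\vartheta$. Let $\omega=H/(H+\kappa\rho^{-1/14}h(z))$. Then
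\begin{equation}\label{zode}
\frac{\de z}{\de s}=\xi-z=\omega(z_0-z)+(1-\omega)Z(z)+e_1,\qquad|e_1|\le C|e_0|.
\end{equation}
With $s_*=-84\log\kappa$, \eqref{H} gives
\[
\omega\le C_0e^{-(s-s_*)/84},\qquad1-\omega\le C_0e^{(s-s_*)/84}.
\]
Choose $\vartheta$ so small that $s_*>s_0$, that $\sup|e_1|+\int|e_1|\,\de s\le\eps$, and that $\xi$ and $z$ are within $\eps$ of $z_0$ for $s\le s_0$. Since $|Z|\le\eps$, \eqref{zode} yields
\[
|z-z_0|\le2\eps+\eps\int_{s_0}^s(1-\omega)\le C_0\eps\big(1+(s-s_*)_+\big).
\]
For small $\eps$, the quantity $(||z|-\frac12|-\frac1{20})_+$ therefore vanishes up to $s_*$. By Lemma~\ref{lem:field}(i), the term with $Z$ cannot increase it. So it never exceeds $\int_{s_*}^s\omega|z-z_0|+\eps\le C_0\eps$, and $z$ stays in the interior of $\cA$. Also $|\xi|\le\frac35+2\eps<\frac45$, by \eqref{zode}.

From now on $\vartheta$ is fixed, and constants may depend on it, but not on $\delta$. Equations \eqref{rexp} and \eqref{zode} give \eqref{ode}. Together with \eqref{H} they give $\dot\rho=\sigma\asymp(1+\rho)^{-1/14}$, which is the first part of \eqref{sizes}.

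\emph{Step 2: the timers.} Admissibility, Markov's inequality and \eqref{mbound} give $m_k(\tau)\le C\tau^{-0.49/k}$ for $\tau>0$. Fix $t\ge1$, put $\bar m=m_k(\tau_k(t))$, and suppose that $\bar m\ge16t^{-3/8}$.

By \eqref{eq:tau} and \eqref{boot}, on $[t/2,t]$ we have $\dot\tau_k\ge\bar m/2$ whenever $\tau_k\le\tau_k(t)$. Thus $\tau_k$ cannot reach its final value from above, and $\dot\tau_k\ge\bar m/2$ on the whole interval. Moreover $\tau_k(t/2)\ge-2t^{5/8}$. Hence $\tau_k(t)\ge\bar mt/8$, so that $\bar m\le C(\bar mt)^{-0.49/k}$, and
\[
\bar m\le Ct^{-0.49/(k+0.49)}\le Ct^{-\gamma_k}.
\]
Since $\gamma_k<3/8$, the same bound holds when $\bar m<16t^{-3/8}$. By \eqref{eq:tau}, this completes the proof of \eqref{sizes}.

\emph{Step 3: the variables $w_k$.} We drop the index $k$ and fix $t\ge1$. By \eqref{eq:w} and \eqref{sizes}, there is $C_2$ such that, on $[t/2,t]$,
\[
w\ge C_2t^{-1/8}\quad\Longrightarrow\quad\tfrac{\de}{\de t}\Lambda_{b-1}(w)\ge c\delta t^{-1/15}.
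\]
In particular $w$ cannot cross this level upward. So either $w(t)\le C_2t^{-1/8}$, or
\[
\Lambda_{b-1}(w(t))\ge\Lambda_{b-1}(w(t/2))+c\delta t^{14/15}\ge\log(1-w(0))-C-C\delta t^{1-\gamma}+c\delta t^{14/15}.
\]
Here we used $\Lambda_{b-1}(w)\ge\log(1-w)-C$ and $\frac{\de}{\de t}\log(1-w)\ge-\delta a|\dot\tau|$. As $\gamma>1/15$, the last term absorbs the previous one when $t$ exceeds a constant. If also $\delta t^{14/15}\ge C(1+|\log(1-w(0))|)$, the second alternative gives $w(t)\le C(\delta t^{14/15})^{-1/5}$, because $b-1\le5$. In the remaining cases \eqref{wup} follows from $w\le1$.

Averaging the cube of \eqref{wup} gives $\delta\av{w^3}\le C\delta^{2/5}(1+t)^{-3/8}$. For small $\delta$ this is a strict improvement of the last bound in \eqref{boot}.
\end{proof}

\subsection{The rotation of the residual}
We next show that, up to time $t_N$, the finite mixtures keep a deterministic phase.

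\begin{prop}\label{prop:phase}
Let $P_1=15P_0/14$. There are $\varphi\in\R$ and a continuous $P_1$-periodic curve $\Gamma$, with $|\Gamma(y)-\frac12e^{i(2\pi y/P_1+\varphi)}|\le C_0\eps$, such that
\[
\sup_{N\le t\le t_N}|\xi(t)-\Gamma(\log t)|\longrightarrow0\qquad\text{in probability.}
\]
\end{prop}
\begin{proof}
The cycle $\zeta$ attracts $\cA$ uniformly. By \eqref{ode} we can compare $z$, on long intervals $[s-S,s]$, with the orbit of $Z$ through $z(s-S)$. It follows that the distance from $z$ to the cycle tends to zero as $s\to\infty$, uniformly in the admissible $\nu$. For the asymptotic phase $\Phi$ of Section~\ref{sub:phase}, \eqref{ode} gives
\begin{equation}\label{drift}
\Big|\frac{\de}{\de s}\big(\Phi(z)-s\big)\Big|\le Ce^{-s/84}.
\end{equation}
For $\nu=\mu_0$, the difference $\Phi(z)-s$ therefore converges. We shift the parametrization of $\zeta$ so that its limit is zero.

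At a fixed time $t'$, propagation of chaos shows that $R(t')$, and hence $\Phi(z)-s$, converges in probability to its mean-field value. Let $\eta'>0$. Taking $t'$ large and using \eqref{drift}, we conclude that, with probability tending to one,
\begin{equation}\label{shadow}
|z-\zeta(s)|\le\eta'\qquad\text{for all }t\in[t',t_N].
\end{equation}

It remains to express $s$ through $t$. Define
\[
\ell(s)\coloneqq\log\int_{-\infty}^s\frac{e^{15y/14}}{\kappa h(\zeta(y))}\,\de y.
\]
Since $1/2\le h\le2$, this is an increasing bi-Lipschitz map, within $\log2$ of an affine map of slope $15/14$. Moreover $\ell(s+P_0)=\ell(s)+P_1$. We integrate $\de t/\de s=\rho/\sigma$ using \eqref{ode} and \eqref{shadow}. As $\eta'$ is arbitrary, $\log t-\ell(s)\to0$ in probability, uniformly on $[N,t_N]$. Since $\xi=z+Z(z)+O(e^{-s/84})$, the curve $\Gamma\coloneqq(\zeta+Z\circ\zeta)\circ\ell^{-1}$ gives the stated convergence. Its distance from the uniformly rotating circle is bounded by Lemma~\ref{lem:field}.
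\end{proof}

\subsection{The exhaustion of the timers}
For finite $N$, let $\bar\tau_k$ be the largest of the $N$ thresholds $\beta_k$, and let $T_k$ be the first time at which $\tau_k=\bar\tau_k$. For $\nu=\mu_0$ set $\bar\tau_k=T_k=\infty$. Initially $u_k=\sin^2(\pi U/2)$, where $U=|\theta|/\pi$ is uniform on $[0,1]$. For finite $N$ we assume \eqref{order} for both timers. Constants may now depend on $Q$, and $o(1)$ refers to $N\to\infty$ at fixed $Q$.

\begin{lem}\label{lem:timer}
There is a constant $t_1\ge1$ such that
\begin{equation}\label{wlow}
w_k(t)\ge c\,w_k(0)\,t^{-2/15}\qquad\text{for }t_1\le t\le T_k.
\end{equation}
For finite $N$ we have $T_1\asymp N^3$, $T_2\asymp N^5$, and $T_2=c_*N^5\Xi_N(1+o(1))$ with $c_*=\frac16(2/\pi)^4$.
\end{lem}
\begin{proof}
By \eqref{order}, the empirical distribution function of $U$ at a point $y\in[0,1]$ is at most $Qy$, and it is at least $y/(2Q)$ if $y\ge U_{(1)}$. So \eqref{mbound} and \eqref{tail} give, also for $\nu=\mu_0$,
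\begin{equation}\label{mtwo}
m_k(\tau)\asymp(1+\tau)^{-1/(2k)}\qquad\text{for }0\le\tau\le\bar\tau_k.
\end{equation}
Let $t\le\min(T_k,t_N)$. From $\dot\tau_k\le m_k(\tau_k)$ we get $\tau_k\le C(1+t)^{2k/(2k+1)}$, and so $m_k(\tau_k)\ge c(1+t)^{-1/(2k+1)}$. Since $\frac38-\frac13=\frac1{24}$, \eqref{eq:tau} and \eqref{boot} give, for $t\ge t_1$,
\begin{equation}\label{taudot}
\dot\tau_k=m_k(\tau_k)\big(1+O(t^{-1/24})\big)\ge ct^{-1/(2k+1)}.
\end{equation}
For finite $N$ we have $\bar\tau_k\asymp N^{2k}$, so $I_k\coloneqq\int_0^{\bar\tau_k}\de\tau/m_k(\tau)\asymp N^{2k+1}$. This is $o(t_N)$. Integrating \eqref{taudot}, we find $T_k<t_N$ and $T_k=I_k(1+o(1))$.

By \eqref{eq:w}, \eqref{sizes} and \eqref{taudot}, on $[t_1,T_k]$ the variable $w_k$ increases whenever $w_k^{b_k-a_k}\le ct^{1/15-1/(2k+1)}$. For both values of $k$ this condition reads $w_k\le ct^{-2/15}$. As $w_k(t_1)\ge cw_k(0)$, \eqref{wlow} follows.

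Finally we evaluate $I_2$. Let $\beta^{(1)}>\beta^{(2)}>\cdots$ be the thresholds of the second timer, and fix $J$. For $j\le J$ we have $\beta^{(j)}=c_*U_{(j)}^{-4}(1+o(1))$. If $j<J$ and $\beta^{(j+1)}+N\le\tau\le\beta^{(j)}-N$, then $Nm_2(\tau)=j+o(1)$, by the properties of $\phi_2$. The rest of $[\beta^{(J)},\beta^{(1)}]$ has length at most $2JN$, and there $1/m_2\le2N$. Hence
\[
\int_{\beta^{(J)}}^{\beta^{(1)}}\frac{\de\tau}{m_2(\tau)}=c_*N\sum_{j<J}\frac{U_{(j)}^{-4}-U_{(j+1)}^{-4}}j+o(N^5).
\]
By \eqref{mtwo} and \eqref{order}, the integral over $[0,\beta^{(J)}]$ is at most $CN^5J^{-5}$. The terms $j\ge J$ of $\Xi_N$ add up to at most $(NU_{(J)})^{-4}/J\le CJ^{-5}$. Since $J$ is arbitrary and $I_2\asymp N^5$, the claim follows.
\end{proof}

Beyond $t_N$ the populations that drive the rotation run out as well, and the preceding estimates no longer apply. The next lemma controls all later times by an energy inequality.

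\begin{lem}\label{lem:freeze}
For finite $N$ and $k=1,2$, we have $\int_{T_k}^\infty\av{\lambda_k}\de t=o(1)$.
\end{lem}
\begin{proof}
We drop the index $k$. At all times $G\ge\sigma$, and by \eqref{eq:tau}
\[
\delta\av{w^a}\dot\tau=(m(\tau)-\dot\tau)\dot\tau\le m(\tau)\dot\tau.
\]
Thus \eqref{eq:w} gives $\frac{\de}{\de t}\av{-\log(1-w)}\le a\,m(\tau)\dot\tau-b\av\lambda$. Since $-\log(1-w)\ge0$ and $m>0$, integration yields
\[
b\int_T^\infty\av\lambda\de t\le\av{-\log(1-w(T))}+a\int_{\bar\tau}^\infty m(\tau)\,\de\tau.
\]
By admissibility every expert has $|\log(1-w(0))|\le CN$. Since $cN^3\le T\le t_N$, \eqref{wup} gives $\max w(T)=o(1)$. The last integral is at most $C_0\av{e^{\beta-\bar\tau}}\le C_0\nu(\beta\ge\bar\tau/2)+C_0e^{-\bar\tau/2}$, which is $O(1/N)$ by \eqref{order}.
\end{proof}

\subsection{Proof of the main results}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:q} and $|\xi|\le4/5$, we have $|q_j(t)|\le\max(|q_j(0)|,4/5)$ for $t\le t_N$. Therefore
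\begin{equation}\label{mobility}
1-q_j(t)^2\ge\tfrac13\big(1-q_j(0)^2\big)\qquad\text{for }t\le t_N.
\end{equation}

\emph{The mean-field limit.} Let $\nu=\mu_0$. Since $\rho$ and $\tau_k$ diverge, \eqref{eq:p} shows that all the $p_l$ and $u_k$ tend to $1$ for almost every expert. By \eqref{wup}, $w_k\to0$. With constants depending on the expert, \eqref{wlow} and \eqref{wup} give
\[
\lambda_1\ge ct^{-2/3}\sigma\ge ct^{-11/15},\qquad\lambda_2\le Ct^{-3/4}\sigma.
\]
So $\int\lambda_1=\infty$ and $\lambda_2/\lambda_1\to0$. By \eqref{eq:q} and \eqref{mobility}, $q\to0$. Its two angles keep their signs, and so they tend to $\pm\pi/2$. Thus $\mu_t$ converges to the uniform measure on four points, at which $D_1,\dots,D_5$ vanish. By \eqref{sizes} the loss is of order $t^{-2/15}$.

\emph{The finite mixtures.} The estimate \eqref{sizes} at $t=N^5$ and the monotonicity of the loss give $\cL(\Theta^N_\infty)\le CN^{-2/3}$ for admissible $\nu$.

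Assume also \eqref{order}. Put $\xi^*=\Gamma(\log T_2)$ and $\mathcal I=[T_2-T_2^{14/15},T_2]$. For large $N$ this interval lies in $[T_1,t_N]$. By Proposition~\ref{prop:phase}, $\sup_{\mathcal I}|\xi-\xi^*|\to0$ in probability. By \eqref{wlow} we have $\lambda_2\ge cw_2(0)^6T_2^{-13/15}$ on $\mathcal I$, so that $\int_{\mathcal I}\lambda_2\ge cw_2(0)^6N^{1/3}$. Variation of constants in \eqref{eq:q}, together with \eqref{mobility}, gives
\[
|q_j(T_2)-\xi_j^*|\le2\exp\Big(-c\,(1-q_j(0)^2)\,w_2(0)^6N^{1/3}\Big)+\sup_{\mathcal I}|\xi-\xi^*|+\int_{T_1}^\infty\lambda_1\,\de t.
\]
At all times $|\xi_j|\le M$, and hence
\[
|q(\infty)-q(T_2)|\le C\int_{T_2}^\infty(\lambda_1+\lambda_2)\,\de t.
\]
We average both bounds over the experts. The expectation of the exponential tends to zero by dominated convergence, and Lemma~\ref{lem:freeze} controls the integrals. Since \eqref{order} has probability arbitrarily close to one, Lemma~\ref{lem:timer} yields
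\begin{equation}\label{qfinal}
\av{\big|q(\infty)-\Gamma\big(\log(c_*N^5\Xi_N)\big)\big|}\longrightarrow0\qquad\text{in probability.}
\end{equation}

\emph{The test input.} Let $P=P_1/5\ge3/(14\eps)$. There is $\varphi'$ such that $\Gamma(5y+\log c_*)$ is within $C_0\eps$ of $\frac12e^{i(2\pi y/P+\varphi')}$ for all $y$. Define $g_0:[-1,1]^2\to[-1,1]$ by
\[
g_0\big(\varrho e^{i(2\pi y+\varphi')}\big)\coloneqq c_\infty+\min(1,4\varrho)\big(\psi(y)-c_\infty\big).
\]
This function has a modulus of continuity depending only on $\psi$. Let $g$ be its Bernstein polynomial in the variables $(1-q_j)/2$, of a degree $K\ge9$ so large that $|g-g_0|\le\eta/2$. By Lemma~\ref{lem:circuit} we may set $f(\theta,x_*)=g(q)$, and this choice does not affect the training. Define
\[
\Psi(y)\coloneqq g\big(\Gamma(5y+\log c_*)\big).
\]
If $\eps$ was chosen small enough in terms of $\psi$ and $\eta$, then $P>1/\eta$ and $|\Psi(y)-\psi(y/P)|\le\eta$. In the mean-field limit $f_t(x_*)\to g(0)$, which is within $\eta$ of $c_\infty$. Since $g$ is Lipschitz, \eqref{qfinal} gives \eqref{limit}.
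\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The subsequential limits in item 1 follow from \eqref{limit} and \eqref{Xi}. The probability bound follows from the uniform continuity of $\psi$, since $P>1/\eta$ and the law of $\Xi$ does not depend on $\eta$. Every phase modulo $P$ is a limit point of $\log N$, which gives the last assertion.

Since $\log\Xi$ has full support, every subsequential limit has support $\Psi(\R)$. This excludes concentration, and it shows that $\liminf_N\PP(|F^*_N-y|\le\eta')>0$ for all $y\in\Psi(\R)$ and $\eta'>0$. By the large deviation upper bound, the rate functional has infimum zero on each compact set $\{\mu:|\int f(\theta,x_*)\mu(\de\theta)-y|\le\eta'\}$. Letting $\eta'\to0$ and using lower semicontinuity proves item 2.

For item 3, take the first angle of smallest modulus and multiply it by $\varrho\in(0,1]$. This map is injective and has Jacobian $\varrho$, so the new initial law has density at most $1/\varrho$ with respect to the uniform one. Hence \eqref{limit} remains valid for each fixed $\varrho$, with $\Xi_N$ replaced by
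\[
\Xi_N(\varrho)=\Xi_N+(\varrho^{-4}-1)(NU_{(1)})^{-4}\ge\varrho^{-4}\,\Xi_N.
\]
As $\varrho$ runs over $[e^{-5P/4},1]$, the function $\frac15\log\Xi_N(\varrho)$ sweeps a full period, and its Lipschitz constant is bounded in probability. With probability arbitrarily close to one, a sufficiently fine fixed grid therefore contains a suitable $\varrho$ for all large $N$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have shown that a mean-field limit which converges to a global minimizer need not determine what the finite mixtures learn. At each fixed time the mixture is governed by averages over its experts, as in \cite{MH,MPD}. At the end of training, the predictions of our networks are governed by the last few experts to leave a critical point, and by the time at which they do so. Thus an extension of the CLT or of Sanov's principle to the end of training needs a further hypothesis, such as the decay rate assumed in \cite{GB}.

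Our networks are designed for this purpose. They use degenerate critical points and have a long period $P$, and we do not claim that their behavior is typical. The following questions remain open.
\begin{itemize}
\item Does Theorem~\ref{thm:main} hold when each angle enters a single Pauli rotation? This would remove the normalization in Remark~\ref{rem:norm}.
\item Our mean-field loss decays like $t^{-2/15}$. Which decay rate forces the limits $N\to\infty$ and $t\to\infty$ to commute at every input?
\item Lemma~\ref{lem:field} extends to arbitrary vector fields in any dimension. Can the final prediction follow a chaotic orbit in $\log N$? Proposition~\ref{prop:phase} would have to be replaced by a quantitative propagation of chaos up to polynomial times.
\end{itemize}

\end{document}
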